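# Encoding independent sets in one-variable patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust extension problem RE asks for a one-variable pattern that separates positive from negative examples however their unknown symbols are filled in. Sakamoto's theorem states that RE is NP-complete, even over three letters. We give a short proof by reduction from Independent Set. The lengths of the examples force the pattern to have $n$ positions, exactly $k$ of which hold the variable, and one negative example per edge makes these $k$ positions independent. The reduction needs no separators, no variable gadgets and no case analysis of substitutions. It works over every alphabet with at least two letters, so it also answers the question on binary alphabets posed in Sakamoto's report.

## 1 Introduction.

A one-variable pattern, such as $x0x$, generates strings by replacing every $x$ with one and the same non-empty string. Angluin [1] introduced pattern languages and showed how to find a descriptive one-variable pattern for positive examples in polynomial time. Erlebach et al. [4] later gave a faster algorithm.

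Boros, Ibaraki and Makino [2] studied Boolean data with missing bits, where a hypothesis is called robust if it fits the data for all values of those bits. Sakamoto [7] carried this notion over to one-variable patterns. His main result, Theorem 2 of [7], is that the resulting problem RE is NP-complete, even over three letters.

His reduction starts from 3-SAT and uses $n+3$ letters for $n$ Boolean variables. Each truth value is represented by a block $Ax$ or $xA$ between two separators. Four auxiliary examples and a case analysis of the possible substitutions serve to force the pattern into this shape. The passage to three letters is then asserted without a separate argument, and the case of two letters is left open. We know of no later simplification.

The proof below is shorter because no block structure has to be forced. A negative example consisting only of unknown symbols forbids an entire length, and the two smallest lengths in a pattern language determine the length of the pattern and the number of occurrences of $x$. So we can require a pattern to select $k$ out of $n$ positions, and every such selection is a candidate for an independent set.

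Several ingredients are inherited. From [7] we keep the ideas that the positions of $x$ record the solution and that each constraint becomes a negative example padded with unknown symbols. Our Lemma 1 reproves the two membership tests of [7] together, by the same comparison of positions. Counting occurrences of the variable through lengths goes back to Angluin [1]. Writing an edge as a string with two 1's is standard (cf., e.g., Lancia et al. [6]), as is expressing constraints by partial words that must not be matched (cf., e.g., Crochemore et al. [3]).

## 2 Preliminaries.

Let $\Sigma$ be a finite alphabet containing two distinct letters $0$ and $1$, and let $x$ and $\star$ be two further symbols. We write $|w|$ for the length of a string $w$ and $w[i]$ for its $i$-th symbol.

A *one-variable pattern* is a string $\pi\in(\Sigma\cup\{x\})^+$. Replacing each $x$ in $\pi$ by $u$ gives the string $\pi[x/u]$, and

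$$L(\pi)=\{\pi[x/u]\mid u\in\Sigma^+\}.$$

If $x$ occurs $r$ times in $\pi$, then

$$|\pi[x/u]|=|\pi|+r(|u|-1). \tag{1}$$

A *completion* of $w\in(\Sigma\cup\{\star\})^+$ is obtained by replacing the occurrences of $\star$, independently, by letters of $\Sigma$. Let $C(w)$ be the set of completions of $w$.

**Definition 1** Let $\mathcal P$ and $\mathcal N$ be disjoint finite subsets of $(\Sigma\cup\{\star\})^+$, the *positive* and *negative examples*, with at least one example containing $\star$. A pattern $\pi$ is a *robust extension* for them if

$$C(w)\subseteq L(\pi)\ \text{ for all } w\in\mathcal P,\qquad C(w)\cap L(\pi)=\emptyset\ \text{ for all } w\in\mathcal N.$$

RE is the problem of deciding whether a robust extension exists.

In [7], consistency is required under every simultaneous completion of the examples. This is the same condition, since consistency is checked one example at a time.

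The only outside result we use is the NP-completeness of *Independent Set* [5]: given a simple graph on the vertices $1,\dots,n$ and an integer $k$, decide whether it has $k$ pairwise non-adjacent vertices. We may assume $n\ge2$ and $1\le k\le n$.

## 3 Checking a robust extension.

We first show that a proposed pattern can be tested without listing the completions.

**Lemma 1** Given $\pi$ and $w$, each of the conditions $C(w)\subseteq L(\pi)$ and $C(w)\cap L(\pi)=\emptyset$ is decidable in polynomial time.

*Proof.* Let $x$ occur $r$ times in $\pi$, and look for $m\in\{1,\dots,|w|\}$ with $|w|=|\pi|+r(m-1)$. If there is none, then by (1) no completion of $w$ lies in $L(\pi)$, which decides both conditions. Otherwise $m$ is unique, or irrelevant when $r=0$.

Replace each $x$ in $\pi$ by the same block $y_1\cdots y_m$ of distinct new symbols, and call the result $\tau$. A string $z\in\Sigma^{|w|}$ lies in $L(\pi)$ iff it arises from $\tau$ by assigning a letter to each $y_h$, that is, iff it satisfies the equations

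$$z[i]=\tau[i]\quad\text{if }\tau[i]\in\Sigma,\qquad\quad z[i]=z[j]\quad\text{if } i\ne j\text{ and }\tau[i]=\tau[j]\notin\Sigma .$$

Call an equation *settled* if $w$ has no $\star$ in the positions it mentions. A settled equation has the same truth value for all completions. An unsettled one fails for some completion, as $\Sigma$ has at least two letters. Hence $C(w)\subseteq L(\pi)$ iff all equations are settled and true.

If some settled equation is false, then $C(w)\cap L(\pi)=\emptyset$. If none is false, assign to each $y_h$ the common letter that $w$ shows at the positions of $y_h$, or $0$ if it shows only $\star$ there. This turns $\tau$ into a member of $C(w)\cap L(\pi)$. Both tests thus amount to inspecting $O(|w|^2)$ equations. □

## 4 Proving the hardness of RE.

We now let the positions of a pattern stand for the vertices of a graph.

**Lemma 2** Independent Set is log-space reducible to RE over $\Sigma$.

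*Proof.* Let a graph $G$ on $1,\dots,n$ and an integer $k$ be given. For each edge $ij$, let $e_{ij}$ be the string of length $n$ with $1$ in positions $i$ and $j$ and $\star$ elsewhere. Put

$$\mathcal P=\{0^n,\ 0^{n+k}\},\qquad
\mathcal N=\{\star^\ell\mid 1\le \ell<n+k,\ \ell\ne n\}\ \cup\ \{e_{ij}\mid ij\text{ is an edge of }G\}.$$

These sets are disjoint, $\mathcal N$ contains the string $\star$, and both can be written out in logarithmic space.

Suppose that $S$ is an independent set of size $k$. Let $\pi$ have length $n$, with $x$ in the positions of $S$ and $0$ elsewhere. Then $\pi[x/0]=0^n$ and $\pi[x/00]=0^{n+k}$. By (1), the lengths occurring in $L(\pi)$ are $n,n+k,n+2k,\dots$, so $L(\pi)$ contains no completion of any $\star^\ell\in\mathcal N$. A string of length $n$ in $L(\pi)$ comes from substituting a single letter, so it has $0$ in every position outside $S$. Every edge $ij$ has an end outside $S$, so such a string is not a completion of $e_{ij}$. Thus $\pi$ is a robust extension.

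Conversely, let $\pi$ be a robust extension with $r$ occurrences of $x$. By (1), the lengths occurring in $L(\pi)$ are $|\pi|,|\pi|+r,|\pi|+2r,\dots$. The positive examples and the examples $\star^\ell$ say that the two smallest distinct lengths are $n$ and $n+k$. Hence $|\pi|=n$ and $r=k$. If $\pi[i]=\pi[j]=x$ for an edge $ij$, then $\pi[x/1]$ is a completion of the negative example $e_{ij}$, which is impossible. So the $k$ positions of $x$ form an independent set. □

For instance, the path with edges $12$ and $23$, together with $k=2$, gives

$$\mathcal P=\{000,\ 00000\},\qquad \mathcal N=\{\star,\ \star^2,\ \star^4,\ 11{\star},\ {\star}11\}.$$

The only robust extension is $x0x$, which marks the independent set $\{1,3\}$.

**Theorem 1** RE is NP-complete over every fixed alphabet with at least two letters, and in particular over three letters. The same holds when the alphabet is part of the input.

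*Proof.* Hardness is Lemma 2. For membership in NP, let $M$ be the greatest length of an example. If $\mathcal P=\emptyset$, then $x^{M+1}$ is a robust extension. Otherwise every robust extension has length at most $M$ by (1), so we guess one and check it against each example by Lemma 1. This takes time polynomial in the size of the examples and the alphabet. □

Two letters are the fewest possible unless $\mathrm P=\mathrm{NP}$. Over one letter each example has a single completion, and $L(\pi)$ depends only on $|\pi|$ and $r$, so it suffices to try $O(M^2)$ pairs.

The edge examples rely on one string with unknown symbols standing for exponentially many negative examples. The reduction therefore does not determine the complexity of the other two problems of [7], namely E, where no symbol is unknown, and CE, where a single completion of the examples may be chosen.

## References

[1] D. Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21:46–62, 1980.

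[2] E. Boros, T. Ibaraki and K. Makino. Monotone extensions of Boolean data sets. In *Proc. ALT'97*, LNAI 1316, pp. 161–175. Springer-Verlag, 1997.

[3] M. Crochemore, C. S. Iliopoulos, T. Kociumaka, J. Radoszewski, W. Rytter and T. Waleń. Covering problems for partial words and for indeterminate strings. arXiv:1412.3696, 2014.

[4] T. Erlebach, P. Rossmanith, H. Stadtherr, A. Steger and T. Zeugmann. Learning one-variable pattern languages very efficiently on average, in parallel, and by asking queries. In *Proc. ALT'97*, LNAI 1316, pp. 260–276. Springer-Verlag, 1997.

[5] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979. Problem GT20.

[6] G. Lancia, L. Mathieson and P. Moscato. Separating sets of strings by finding matching patterns is almost always hard. arXiv:1604.03243, 2016.

[7] H. Sakamoto. Finding a one-variable pattern from incomplete data. Technical Report DOI-TR-149, Department of Informatics, Kyushu University, 1998. A conference version appeared in *Proc. ALT'98*, LNAI 1501, pp. 234–246. All numbering and comparisons above refer to the report.
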